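\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs,stmaryrd,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\FML}{\mathsf{FML}_{\mathcal L}}
\newcommand{\F}{\mathsf F}
\newcommand{\K}{\mathbf K}
\newcommand{\E}{\mathbf E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Fm}{\mathrm{Fm}}
\newcommand{\Sub}{\operatorname{Sub}}
\newcommand{\Pol}{\operatorname{Pol}}
\newcommand{\Spec}{\operatorname{Sp}}
\newcommand{\NExt}{\operatorname{NExt}}
\newcommand{\val}[1]{\llbracket #1\rrbracket}

\begin{document}
\title{The Lattice of Substitution-Closed Lindstr\"om Extensions of Fitting's Modal Logic with Exact Truth Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Lattice of Lindstr\"om Extensions}
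\institute{}
\maketitle

\begin{abstract}
Over a finite Heyting algebra and crisp Kripke frames, Fitting's modal logic with exact truth tests satisfies a Lindstr\"om theorem in which formulas are compared at the value $1$ only. We compare formulas at all values and classify the substitution-closed extensions that satisfy the hypotheses of that theorem. For the three-element chain and the four-element Boolean algebra, they form a lattice isomorphic to the lattice of all classical normal modal logics. In general they correspond to normal modal logics whose variables are sorted by subalgebras. Two non-trivial finite Heyting algebras give isomorphic lattices if and only if their subalgebra lattices are isomorphic. We also determine the coatoms. Finally, definability of a fixed truth function from a given finite set of additional modal connectives is decidable exactly when the function is interdefinable, over the base logic, with a set of truth constants.
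\end{abstract}

\section{Introduction}

In Fitting's many-valued modal logic~\cite{fitting}, formulas take values in a finite Heyting algebra $\mathcal L$. Maruyama's version $\FML$~\cite{maruyama} has no truth constants other than $0$ and $1$, but it has a test $T_a$ for each value $a$. The language can therefore recognize every value, although it cannot produce every value. The tests make $\mathcal L$ semi-primal in the sense of Foster and Pixley~\cite{fp}: its term functions are the functions that preserve all subalgebras. Modal logics over such algebras are studied in general by Kurz, Poiger and Teheux~\cite{kpt}.

Modal Lindstr\"om theorems go back to de Rijke~\cite{derijke}, and Badia and Olkhovikov~\cite{bo} obtained one over finite MTL-chains with truth constants. Recently Das~\cite{das} proved one for $\FML$ over crisp frames. He showed that a compact, strongly bisimulation-invariant extension with the Tarski Union Property defines no new classes of pointed models. He left open whether a single $\FML$-formula reproduces all the values of a given extension formula. Adding a truth constant shows that this fails whenever $\mathcal L$ has more than two elements. So the three properties do not determine the logic, and a further question arises: \emph{which logics do they allow?}

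The purpose of this paper is to answer that question for extensions closed under substitution. We call them Lindstr\"om extensions, and write $\E(\mathcal L)$ for the lattice they form when formulas are compared at all values. One might expect this lattice to be small. Over the chain $0<\frac12<1$, for instance, any new truth function already defines the constant $\frac12$, and with it all truth functions. But consider the modal connective
\[
(\Box T_1p\to T_1p)\vee\tfrac12 .
\]
It produces the middle value only where an instance of the reflexivity axiom fails. Every modal axiom gives a connective of this kind. We shall see that definability between these connectives is derivability between the axioms, and that they generate all Lindstr\"om extensions over this chain.

Our results, for non-trivial finite Heyting algebras and crisp frames, are as follows. Here $\Sub(\mathcal L)$ is the subalgebra lattice, and $\NExt\K$ is the lattice of classical normal unimodal logics, including the inconsistent one.
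\begin{enumerate}[(i)]
\item $\E(\mathcal L)$ is isomorphic to a lattice of classical normal modal logics sorted by $\Sub(\mathcal L)$ (Theorem~\ref{thm:main}). If $\mathcal L$ has exactly two subalgebras, then $\E(\mathcal L)\cong\NExt\K$ (Theorem~\ref{thm:next}). If it has more, then $\E(\mathcal L)$ is not modular (Proposition~\ref{prop:modular}).
\item $\E(\mathcal L)$ has exactly two coatoms for each proper subalgebra, and every element except the top lies below a coatom (Theorem~\ref{thm:coatoms}).
\item $\E(\mathcal L)\cong\E(\mathcal L')$ if and only if $\Sub(\mathcal L)\cong\Sub(\mathcal L')$ (Theorem~\ref{thm:iso}).
\item Fix a truth function. Whether a given finite set of additional modal connectives defines it is decidable if the function is interdefinable over $\FML$ with a set of constants, and undecidable otherwise (Theorem~\ref{thm:dichotomy}).
\end{enumerate}

Several ingredients come from earlier work. Lemma~\ref{lem:tests} is the translation into classical modal logic of Thomason~\cite{thomason} and of Badia, Caicedo and Noguera~\cite{bcn}. Assigning a subalgebra to each world is an idea found in Hansoul and Teheux~\cite{ht}. Lemma~\ref{lem:local} is a modal form of the patching argument for semi-primal algebras, and Lemma~\ref{lem:makinson} adapts Makinson's theorem~\cite{makinson}. The ``if'' direction of (iii) is in the spirit of Bergman and Berman's classification of semi-primal algebras up to categorical equivalence~\cite{bb}. Clones of modal connectives were introduced by Kuznetsov and Ra\c{t}\u{a}; see the survey~\cite{fragments}. That work concerns fragments of two-valued modal languages. To our knowledge, the languages between a many-valued modal logic and its expansion by constants have not been classified before.

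Section~\ref{sec:base} identifies Lindstr\"om extensions with clones, and Section~\ref{sec:class} classifies them. Section~\ref{sec:structure} treats the coatoms and the isomorphism problem. Section~\ref{sec:def} proves the decidability dichotomy, and Section~\ref{sec:end} lists some open questions.

\section{The base logic and its Lindstr\"om extensions}
\label{sec:base}

Let $\mathcal L$ be a finite Heyting algebra with carrier $L$ and $0\neq1$. The \emph{propositional connectives} are $0,1,\wedge,\vee,\to$ and the tests $T_a$ $(a\in L)$, where $T_a(b)$ is $1$ if $b=a$ and $0$ otherwise. Every subalgebra is closed under them. Formulas of $\FML(\tau)$ are built from a set $\tau$ of variables by these connectives and $\Box$. A model is a triple $M=(W,R,V)$ with $W\neq\varnothing$, $R\subseteq W^2$ and $V:\tau\to L^W$. Propositional connectives act pointwise, and
\[
\val{\Box\varphi}_M(w)=\bigwedge\{\val{\varphi}_M(v):wRv\}.
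\]
Empty meets are $1$ and empty joins are $0$. We put $\neg\varphi:=\varphi\to0$ and $\Diamond\varphi:=\neg\Box\neg\varphi$.

\subsection{Truth constants and two-valued formulas}

Fix a countably infinite set $\Var$ of variables and put $\F=\FML(\Var)$. Let $\F^+$ be the expansion of $\F$ by a constant $\bar c$ for each $c\in L$, and write $\bar S=\{\bar c:c\in S\}$. We write $\varphi\equiv\psi$ if the two formulas have the same value at every pointed model.

A formula or valuation is \emph{two-valued} if it takes only the values $0$ and $1$. A \emph{classical formula} is one built from variables by $0,1,\wedge,\vee,\to,\Box$. The classical formulas valid under two-valued valuations form the logic $\K$.

\begin{lem}[\cite{thomason,bcn}]
\label{lem:tests}
For $\varphi\in\F^+$ and $c\in L$, the formula $T_c\varphi$ is equivalent to a classical formula applied to tests $T_ap$ of variables $p$ of $\varphi$. Hence every two-valued formula of $\F^+$ is equivalent to a formula of $\F$.
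\end{lem}
\begin{proof}
Use induction on $\varphi$. A test of a constant is equivalent to $0$ or $1$. For a $k$-ary propositional connective $o$ and for $\Box$ we have
\begin{align}
T_c\,o(\varphi_1,\dots,\varphi_k)&\equiv\bigvee_{o(a_1,\dots,a_k)=c}\ \bigwedge_{i=1}^kT_{a_i}\varphi_i,\label{eq:prop}\\
T_c\Box\varphi&\equiv\bigvee_{Z\subseteq L,\ \bigwedge Z=c}\Bigl(\bigwedge_{a\in Z}\Diamond T_a\varphi\ \wedge\ \Box\bigvee_{a\in Z}T_a\varphi\Bigr).\label{eq:box}
\end{align}
Finally, a two-valued $\varphi$ is equivalent to $T_1\varphi$.\qed
\end{proof}

\subsection{Abstract extensions and clones}

We use the framework of~\cite{das}. An \emph{abstract extension} $\mathscr L$ gives, monotonically in $\tau$, a set $\mathscr L(\tau)\supseteq\FML(\tau)$ of formulas taking values in $L$ at pointed $\tau$-models. Each formula belongs to $\mathscr L(\tau_0)$ for some finite $\tau_0\subseteq\tau$. Values are invariant under isomorphisms and reducts, and $\mathscr L(\tau)$ is closed under the connectives of $\FML$ with their usual meaning.

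Compactness refers to satisfiability at the value $1$. The Tarski Union Property says that each member of an $\mathscr L$-elementary $\omega$-chain is $\mathscr L$-elementary in its union. Strong bisimulation invariance says that bisimilar pointed models give each formula the same value. We use two results of Das.
\begin{enumerate}[(D1)]
\item $\FML$ has these three properties~\cite[Propositions 1--3]{das}.
\item If $\mathscr L$ has them, $\varphi\in\mathscr L(\tau)$ and $c\in L$, then some $\theta_c\in\FML(\tau)$ has value $1$ exactly where $\varphi$ has value $c$~\cite[Corollary 1]{das}.
\end{enumerate}
By (D1) and Lemma~\ref{lem:tests}, $\F^+$ is compact.

\begin{defn}
A \emph{Lindstr\"om extension} is an abstract extension $\mathscr L$ that has the three properties and is closed under substitution. The latter means that, for $\varphi\in\mathscr L(\tau)$ and $\psi_p\in\mathscr L(\tau')$ $(p\in\tau)$, some formula of $\mathscr L(\tau')$ takes in every $\tau'$-model $M=(W,R,V)$ the values that $\varphi$ takes in $(W,R,p\mapsto\val{\psi_p}_M)$.

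We write $\mathscr L\leq\mathscr L'$ if, for each $\tau$, every formula of $\mathscr L(\tau)$ has the same values as some formula of $\mathscr L'(\tau)$. Extensions that lie below each other are identified.
\end{defn}

\begin{defn}
A \emph{clone} is a set $C$ with $\F\subseteq C\subseteq\F^+$ that is closed under $\equiv$ and under substitution of members of $C$ for variables. Clones form a complete lattice $\E(\mathcal L)$ under inclusion. The least clone containing $\Phi\subseteq\F^+$ is written $[\Phi]$.
\end{defn}

\begin{prop}
\label{prop:clones}
The ordered set of Lindstr\"om extensions is isomorphic to $\E(\mathcal L)$.
\end{prop}
\begin{proof}
Send $\mathscr L$ to the set of formulas of $\F^+$ that have the same values as a member of $\mathscr L(\Var)$. This set is a clone. It represents every $\varphi\in\mathscr L(\Var)$, because by (D2) $\varphi$ has the same values as $\bigvee_c(T_1\theta_c\wedge\bar c)$. The map preserves the order. It also reflects the order, since the finitely many variables of a formula can be renamed into $\Var$ and back by substitution.

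Given a clone $C$, let $\mathscr L(\tau)$ consist of the formulas with constants over $\tau$ that fall into $C$ when their variables are renamed injectively into $\Var$. This is a substitution-closed abstract extension. By Lemma~\ref{lem:tests}, each $T_c\varphi$ with $\varphi\in\mathscr L(\tau)$ is equivalent to a formula of $\FML(\tau)$. So $\mathscr L$ inherits the three properties from (D1), and it is sent to $C$.\qed
\end{proof}

We shall construct clones by preservation. An \emph{$\F^+$-algebra} is an algebra in the signature of $\F^+$ in which every equivalence $\varphi\equiv\psi$ holds as an identity. An example is $L^W$ for a frame $(W,R)$. Let $A$ be a subset of such an algebra that is closed under the connectives of $\F$. A formula \emph{preserves} $A$ if its value under every assignment $\Var\to A$ lies in $A$. The formulas that preserve $A$ form a clone $\Pol(A)$.

For a clone $C$ and a pointed model $(M,w)$ over $\Var$, put
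\[
C(M,w)=\{\val{\psi}_M(w):\psi\in C\}.
\]
This is a subalgebra of $\mathcal L$. Let $\Spec(C)$ be the set of all subalgebras of this form.

\begin{lem}[Pointwise criterion]
\label{lem:local}
Let $C$ be a clone and $\varphi\in\F^+$.
\begin{enumerate}[(i)]
\item $\varphi\in C$ if and only if $\val{\varphi}_M(w)\in C(M,w)$ for all $(M,w)$.
\item If $wRv$ in $M$, then $C(M,v)\subseteq C(M,w)$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The condition is clearly necessary. If it holds, then for each $c$ the set $\{T_c\varphi\}\cup\{\neg T_c\psi:\psi\in C\}$ is unsatisfiable. By compactness there is a finite $\Psi_c\subseteq C$ such that, wherever $\varphi$ has value $c$, so does some member of $\Psi_c$. Thus
\[
\varphi\equiv\bigvee_{c\in L}\ \bigvee_{\psi\in\Psi_c}(T_c\varphi\wedge T_c\psi\wedge\psi).
\]
Each $T_c\varphi$ is in $C$ by Lemma~\ref{lem:tests}, so $\varphi\in C$.

(ii) Let $\psi\in C$ have value $c$ at $v$. The formula $\neg T_c\psi\vee\psi$ takes only the values $c$ and $1$, and takes $c$ at $v$. Hence $\Box(\neg T_c\psi\vee\psi)$ has value $c$ at $w$.\qed
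\end{proof}

\section{Classification by normal modal logics}
\label{sec:class}

Let $Q$ be a finite lattice with top $\top$. Take a set $X$ of variables, each with a \emph{sort} $s(x)\in Q$, with countably infinitely many variables of each sort. Let $\Fm_Q$ be the set of classical formulas over $X$.

\begin{defn}
A \emph{$Q$-sorted normal logic} is a map $d:\Fm_Q\to Q$ such that:
\begin{enumerate}[(S1)]
\item $d(1)=\top$, $d(\alpha\wedge\beta)=d(\alpha)\wedge d(\beta)$, and $d(\alpha)\leq d(\beta)$ if $\alpha\to\beta\in\K$;
\item $d(\alpha)\leq d(\Box\alpha)$;
\item $s(x)\leq d(x)$ for every $x\in X$;
\item $d(\alpha)\leq d(\sigma\alpha)$ for every substitution $\sigma:X\to\Fm_Q$ such that $s(x)\leq d(\sigma x)$ for all $x\in X$.
\end{enumerate}
The set of these maps, ordered pointwise, is denoted by $\NExt_Q\K$.
\end{defn}

One may read $d(\alpha)$ as the degree to which $\alpha$ is a theorem. Conditions (S1), (S2) and (S4) then express modus ponens, necessitation and substitution. The definition involves only classical modal logic and the abstract lattice $Q$.

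From now on $Q=\Sub(\mathcal L)$. For a clone $C$ and a two-valued formula $\theta$, put
\[
g_C(\theta)=\{c\in L:\theta\vee\bar c\in C\}.
\]
These are the values that $C$ can produce wherever $\theta$ fails.

\begin{lem}
\label{lem:g}
Let $C$ be a clone, let $\theta,\eta$ be two-valued, and let $\varphi\in\F^+$.
\begin{enumerate}[(i)]
\item $g_C(\theta)$ is a subalgebra, and $g_C(1)=L$.
\item $g_C(\theta\wedge\eta)=g_C(\theta)\cap g_C(\eta)$ and $g_C(\theta)\subseteq g_C(\Box\theta)$.
\item $\varphi\in C$ if and only if $c\in g_C(\neg T_c\varphi)$ for every $c\in L$.
\end{enumerate}
\end{lem}
\begin{proof}
All two-valued formulas belong to $C$. For (i), if $c=o(a_1,\dots,a_k)$, then $\theta\vee\bar c\equiv\theta\vee o(\theta\vee\bar a_1,\dots,\theta\vee\bar a_k)$. Also $1\vee\bar c\equiv1$. For (ii), use
\begin{gather*}
(\theta\wedge\eta)\vee\bar c\equiv(\theta\vee\bar c)\wedge(\eta\vee\bar c),\qquad
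\theta\vee\bar c\equiv\theta\vee((\theta\wedge\eta)\vee\bar c),\\
\Box\theta\vee\bar c\equiv\Box(\theta\vee\bar c).
\end{gather*}
For (iii), use $\neg T_c\varphi\vee\bar c\equiv\neg T_c\varphi\vee\varphi$ and $\varphi\equiv\bigwedge_c(\neg T_c\varphi\vee\bar c)$.\qed
\end{proof}

Choose distinct variables $q_{x,a}\in\Var$ for $x\in X$ and $a\in s(x)$, and put
\[
x^*=\bigvee_{a\in s(x)}\neg T_aq_{x,a}.
\]
For $\alpha\in\Fm_Q$, let $\alpha^*$ be the result of replacing each $x$ by $x^*$. It is two-valued. Wherever $x^*$ fails, $q_{x,a}$ has value $a$, so
\begin{equation}
x^*\vee\bar a\equiv x^*\vee q_{x,a}\in\F\qquad(a\in s(x)).\label{eq:sort}
\end{equation}
Moreover, at every world where a formula $\theta$ has value $0$ or $1$,
\begin{equation}
x^*[\,q_{x,a}:=\theta\vee\bar a\,]_{a\in s(x)}\ \text{ has the same value as }\theta.\label{eq:decode}
\end{equation}
Indeed, if $\theta$ has value $0$ then all the tests succeed, and if it has value $1$ then the test $T_0$ fails.

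\begin{thm}[Classification]
\label{thm:main}
Put $d_C(\alpha)=g_C(\alpha^*)$. Then $C\mapsto d_C$ is an isomorphism from $\E(\mathcal L)$ onto $\NExt_{\Sub(\mathcal L)}\K$.
\end{thm}
\begin{proof}
We first check that $d_C$ is a sorted normal logic. Conditions (S1) and (S2) follow from Lemma~\ref{lem:g}, and (S3) follows from \eqref{eq:sort}. Let $\sigma$ be as in (S4). Then $(\sigma x)^*\vee\bar a\in C$ for all $a\in s(x)$. By \eqref{eq:decode}, substituting these formulas for the $q_{x,a}$ turns $\alpha^*\vee\bar c$ into an equivalent of $(\sigma\alpha)^*\vee\bar c$. This proves (S4). Clearly $C\subseteq C'$ implies $d_C\leq d_{C'}$.

For the rest of the proof we also use formulas with tests and constants over $X$. Write $t\approx u$ if two such formulas have the same values under all two-valued valuations. The $\approx$-classes form an $\F^+$-algebra $G$. We have $T_1x\approx x$, $T_0x\approx\neg x$ and $T_ax\approx0$ for $a\neq0,1$. So, by Lemma~\ref{lem:tests}, every two-valued element of $G$ is represented by a member of $\Fm_Q$, unique up to equivalence in $\K$.

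\smallskip
\emph{The map reflects the order.} Let $\theta\in\F^+$ be two-valued. We find $\alpha\in\Fm_Q$ such that
\begin{equation}
g_C(\theta)=d_C(\alpha)\quad\text{for every clone }C.\label{eq:represent}
\end{equation}
For $p\in\Var$ and $a\in L$, choose distinct variables $x_{p,a}\in X$ whose sort is the subalgebra $\langle a\rangle$ generated by $a$. Choose $\alpha\in\Fm_Q$ with
\[
\alpha\approx\theta\bigl[\,p:=\textstyle\bigwedge_a(x_{p,a}\vee\bar a)\,\bigr]_p .
\]
Then $\alpha^*\equiv\theta[\,p:=\bigwedge_a(x_{p,a}^*\vee\bar a)\,]_p$. The formulas substituted here lie in $C$ by \eqref{eq:sort}. Hence $g_C(\theta)\subseteq d_C(\alpha)$.

Conversely, by Lemma~\ref{lem:g}, $g_C(\neg T_ap)$ is a subalgebra containing $a$. Thus $\neg T_ap\vee\bar b\in C$ for every $b\in\langle a\rangle$. Substitute this formula for $q_{x,b}$, where $x=x_{p,a}$. By \eqref{eq:decode}, $x_{p,a}^*$ becomes equivalent to $\neg T_ap$. Since $\bigwedge_a(\neg T_ap\vee\bar a)\equiv p$, the formula $\alpha^*$ becomes equivalent to $\theta$. Hence $d_C(\alpha)\subseteq g_C(\theta)$, which proves \eqref{eq:represent}.

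If now $d_C\leq d_{C'}$, then $g_C(\theta)\subseteq g_{C'}(\theta)$ for all two-valued $\theta$. Lemma~\ref{lem:g}(iii) gives $C\subseteq C'$.

\smallskip
\emph{The map is onto.} Let $d$ be a sorted normal logic. By (S1), $d$ is well defined on the two-valued elements of $G$. Put
\[
A=\{t\in G: c\in d(\neg T_ct)\text{ for every }c\in L\}.
\]
We show that $A$ is closed under the connectives of $\F$. Let $t_1,\dots,t_k\in A$. By \eqref{eq:prop}, $\neg T_c\,o(t_1,\dots,t_k)$ is the conjunction of the formulas $\bigvee_i\neg T_{a_i}t_i$ with $o(a_1,\dots,a_k)=c$. The value of $d$ on such a conjunct is a subalgebra containing every $a_i$, so it contains $c$. By (S1), $o(t_1,\dots,t_k)\in A$.

Next let $t\in A$. By \eqref{eq:box}, $\neg T_c\Box t$ is a conjunction indexed by the sets $Z$ with $\bigwedge Z=c$. The conjunct for $Z$ is implied by $\Box\neg T_at$ for each $a\in Z$. By (S1) and (S2), its value under $d$ includes $Z$, and hence contains $c$. So $\Box t\in A$.

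For $\alpha\in\Fm_Q$ and $c\in L$ we have
\begin{equation}
\alpha\vee\bar c\in A\iff c\in d(\alpha).\label{eq:A}
\end{equation}
Indeed, the condition in the definition of $A$ is automatic for the value $1$ and for values that are never taken. So both sides hold if $c=1$. If $c\neq1$, then $\neg T_c(\alpha\vee\bar c)\approx\alpha$, and \eqref{eq:A} follows.

Let $C=\Pol(A)$. We claim that $d_C=d$. Suppose $c\in d_C(\alpha)$. By (S3) and \eqref{eq:A}, $x\vee\bar a\in A$ for $a\in s(x)$. Assign this element to $q_{x,a}$. By \eqref{eq:decode}, $\alpha^*\vee\bar c$ evaluates to $\alpha\vee\bar c$, which therefore lies in $A$. So $c\in d(\alpha)$.

Conversely, suppose $c\in d(\alpha)$, and let $h:\Var\to A$ be an assignment. For each $x$, let $\sigma x\in\Fm_Q$ represent
\[
h(x^*)=\bigvee_{a\in s(x)}\neg T_a\,h(q_{x,a}).
\]
Since $h(q_{x,a})\in A$, we have $s(x)\subseteq d(\sigma x)$. By (S4), $c\in d(\sigma\alpha)$. Hence $h(\alpha^*\vee\bar c)=\sigma\alpha\vee\bar c$ lies in $A$. Thus $\alpha^*\vee\bar c\in C$, that is, $c\in d_C(\alpha)$.\qed
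\end{proof}

For a classical formula $\alpha$ over $\Var$, let $\alpha^D$ be the result of replacing each variable $p$ by $T_1p$. As usual, $\K\oplus\Gamma$ is the least normal logic containing $\Gamma$.

\begin{thm}
\label{thm:next}
Let $S$ be a maximal proper subalgebra of $\mathcal L$, and let $c\in L\setminus S$. Then
\[
C\longmapsto\{\alpha:\alpha^D\vee\bar c\in C\}
\]
is an isomorphism from the lattice of clones containing $\bar S$ onto $\NExt\K$. Its inverse sends $\Lambda=\K\oplus\Gamma$ to
\[
C_\Lambda=\bigl[\,\bar S\cup\{\alpha^D\vee\bar c:\alpha\in\Gamma\}\,\bigr].
\]
In particular, $\E(\mathcal L)\cong\NExt\K$ if $\mathcal L$ has exactly two subalgebras.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:main}, the clones containing $\bar S$ correspond to the sorted logics $d$ with $S\subseteq d(0)$. These are the sorted logics that take only the values $S$ and $L$. Let $Y=\{x\in X:s(x)\subseteq S\}$, and identify $Y$ with $\Var$ by a bijection. Let $\alpha'$ be the result of replacing every variable of $\alpha$ outside $Y$ by $1$.

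Given such a $d$, put $\Theta=\{\alpha:d(\alpha)=L\}$. This set contains $\K$ and is closed under modus ponens and necessitation. By (S3) it contains every variable outside $Y$. By induction on $\alpha$, it therefore contains $\alpha\leftrightarrow\alpha'$. Let $\Lambda$ be the set of its members over $Y$. By (S4), $\Lambda$ is a normal logic, and
\begin{equation}
d(\alpha)=L\iff\alpha'\in\Lambda.\label{eq:lambda}
\end{equation}

Conversely, given a normal logic $\Lambda$ over $Y$, define $d:\Fm_Q\to\{S,L\}$ by \eqref{eq:lambda}. Conditions (S1)--(S3) are immediate. If $\sigma$ is as in (S4), then $(\sigma x)'\in\Lambda$ for all $x\notin Y$. So $(\sigma\alpha)'$ is equivalent in $\Lambda$ to the substitution instance $\alpha'[\,y:=(\sigma y)'\,]_{y\in Y}$ of $\alpha'$. This gives (S4). Thus \eqref{eq:lambda} is an order isomorphism between these sorted logics and $\NExt\K$.

Let $\bar S\subseteq C$ and let $\alpha$ be over $Y$. Then $d_C(\alpha)=L$ if and only if $\alpha^*\vee\bar c\in C$. Up to equivalence, the substitution $y:=y^*$ turns $\alpha^D$ into $\alpha^*$. By \eqref{eq:decode}, the substitution $q_{y,a}:=T_1y\vee\bar a$ turns $\alpha^*$ into $\alpha^D$. Both use only members of $C$. Hence $d_C(\alpha)=L$ if and only if $\alpha^D\vee\bar c\in C$, so the isomorphism has the stated form. Its inverse sends $\K\oplus\Gamma$ to the least clone containing $\bar S$ whose image includes $\Gamma$, which is $C_\Lambda$.

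If $\mathcal L$ has exactly two subalgebras, then $S$ is the least one, and every clone contains $\bar S$.\qed
\end{proof}

The Heyting algebras with exactly two subalgebras are the three-element chain and the four-element Boolean algebra. Indeed, if $e=a\vee\neg a\neq1$ for some $a$, then $\{0,e,1\}$ is a three-element subalgebra. Otherwise $\mathcal L$ is Boolean, and each $a\neq0,1$ generates a four-element subalgebra.

\begin{cor}
\label{cor:transfer}
Let $S$ be a maximal proper subalgebra of $\mathcal L$.
\begin{enumerate}[(i)]
\item There are exactly $2^{\aleph_0}$ Lindstr\"om extensions.
\item Some finitely generated clone has an undecidable membership problem.
\item A normal logic $\Lambda$ is Kripke complete if and only if, for some class $\mathcal K$ of frames, $C_\Lambda$ is the largest clone whose formulas are $S$-valued under all $S$-valued valuations on frames in $\mathcal K$.
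\end{enumerate}
\end{cor}
\begin{proof}
There are $2^{\aleph_0}$ normal logics, and some finitely axiomatizable ones are undecidable~\cite{cz}. Since $\F^+$ is countable, (i) and (ii) follow. The largest clone in (iii) is $\bigcap_{(W,R)\in\mathcal K}\Pol(S^W)$. It contains $\bar S$, and it contains $\alpha^D\vee\bar c$ exactly when $\alpha$ is valid in $\mathcal K$. So it corresponds to the logic of $\mathcal K$.\qed
\end{proof}

\section{Maximal clones and the isomorphism problem}
\label{sec:structure}

Let $\bullet$ and $\circ$ be the irreflexive and the reflexive one-point frame. For a subalgebra $S$ and $f\in\{\bullet,\circ\}$, let $P_{S,f}$ be the clone of formulas that preserve $S$ on the frame $f$. A \emph{dead end} is a world without successors.

\begin{lem}
\label{lem:makinson}
Let $C$ be a clone.
\begin{enumerate}[(i)]
\item If $w$ is a dead end of $M$ and $U=C(M,w)$, then $C\subseteq P_{U,\bullet}$.
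\item If $U$ is minimal in $\Spec(C)$, then $C\subseteq P_{U,\bullet}$ or $C\subseteq P_{U,\circ}$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $\varphi(p_1,\dots,p_n)\in C$ and $a_1,\dots,a_n\in U$. Choose $\psi_i\in C$ with value $a_i$ at $w$. The value of $\varphi$ at $(a_1,\dots,a_n)$ on $\bullet$ is the value of $\varphi(\psi_1,\dots,\psi_n)$ at $w$, so it lies in $U$.

(ii) Let $U=C(M,w)$, where we may assume that $M$ is generated by $w$. By Lemma~\ref{lem:local}(ii) and minimality, $C(M,v)=U$ at every world $v$. If $M$ has a dead end, apply (i). Suppose it has none.

The set $\Delta=\{\neg T_c\psi:\psi\in C,\ c\notin U\}$ holds throughout $M$. By minimality, $C(N,v)=U$ for every pointed model $(N,v)$ of $\Delta$. So, for $a\in U$, the set $\Delta\cup\{\neg T_a\psi:\psi\in C\}$ is unsatisfiable. By compactness there is a finite $\Psi_a\subseteq C$ such that
\[
\psi_a=\bigvee_{\psi\in\Psi_a}(T_a\psi\wedge\psi)
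\]
has value $a$ throughout $M$. On a frame without dead ends, $\Box$ fixes every constant function. Hence, for $\varphi\in C$ and $a_i\in U$, the formula $\varphi(\psi_{a_1},\dots,\psi_{a_n})$ takes at $w$ the value that $\varphi$ takes at $(a_1,\dots,a_n)$ on $\circ$. This value lies in $U$.\qed
\end{proof}

\begin{thm}[Completeness criterion]
\label{thm:coatoms}
The coatoms of $\E(\mathcal L)$ are the clones $P_{S,f}$ with $S\neq L$. They are pairwise distinct, and every clone other than $\F^+$ is contained in one of them.
\end{thm}
\begin{proof}
If $C\neq\F^+$, then $\Spec(C)$ contains a proper subalgebra by Lemma~\ref{lem:local}(i). So $C$ is contained in one of the listed clones by Lemma~\ref{lem:makinson}(ii). Each listed clone omits a constant. It remains to show $P_{S,f}\not\subseteq P_{U,f'}$ for distinct pairs $(S,f)$ and $(U,f')$.

Choose $c\notin U$. If $(f,f')=(\circ,\bullet)$, then $\Box0\wedge\bar c$ is a witness. If $(f,f')=(\bullet,\circ)$, take $\Diamond1\wedge\bar c$. If there is $a\in S\setminus U$, take $\bar a$. If there is $a\in U\setminus S$, take $T_ap\wedge\bar c$.\qed
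\end{proof}

Thus $\E(\mathcal L)$ determines the number of subalgebras. We now recover their order. For a subalgebra $U$, put $e_U=\bigwedge_{a\in U}T_ap_a$, with distinct variables $p_a$.

\begin{thm}[Isomorphism theorem]
\label{thm:iso}
For non-trivial finite Heyting algebras $\mathcal L$ and $\mathcal L'$,
\[
\E(\mathcal L)\cong\E(\mathcal L')\iff\Sub(\mathcal L)\cong\Sub(\mathcal L').
\]
\end{thm}
\begin{proof}
The implication from right to left follows from Theorem~\ref{thm:main}.

For the converse, let $\mathcal C(P)$ be the set of clones that lie below the coatom $P$ and below no other coatom. For coatoms $P$ and $P'$, write $P\preceq P'$ if $\bigcap\mathcal C(P)\subseteq P'$. This relation is preserved by lattice isomorphisms. It is reflexive because $P\in\mathcal C(P)$. We claim that
\begin{equation}
P_{S,f}\preceq P_{U,f'}\iff (S,f)=(U,f')\ \text{ or }\ (S\subseteq U\text{ and }f'=\circ).\label{eq:order}
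\end{equation}
Given \eqref{eq:order}, the coatoms $P_{U,\circ}$ are exactly those with a $\preceq$-predecessor other than themselves. Under $\preceq$ they form a copy of $\Sub(\mathcal L)\setminus\{L\}$, and the theorem follows.

Suppose first that $P_{S,f}\preceq P_{U,f'}$. Let $C\in\mathcal C(P_{S,f})$. By Lemma~\ref{lem:makinson}(ii), the only minimal member of $\Spec(C)$ is $S$. Hence $\bar S\subseteq C$ by Lemma~\ref{lem:local}(i). As $C$ was arbitrary, $\bar S\subseteq P_{U,f'}$, and so $S\subseteq U$.

Assume, towards a contradiction, that $f'=\bullet$ and $(S,f)\neq(U,\bullet)$. Choose $c\notin U$ and put
\[
\varphi=\Box0\wedge e_U\wedge\bar c .
\]
Then $\varphi\notin P_{U,\bullet}$. Let $C\in\mathcal C(P_{S,f})$, and suppose that $\varphi$ is non-zero at $(M,w)$. Then $w$ is a dead end and $H=C(M,w)$ includes $U$. If $H\neq L$, Lemma~\ref{lem:makinson}(i) gives $(H,\bullet)=(S,f)$. Since $S\subseteq U\subseteq H$, this contradicts the assumption. So $H=L$, and Lemma~\ref{lem:local}(i) gives $\varphi\in C$. Thus $\varphi\in\bigcap\mathcal C(P_{S,f})\subseteq P_{U,\bullet}$, a contradiction.

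It remains to prove $P_{S,f}\preceq P_{U,\circ}$ when $S\subseteq U\neq L$. For $n\geq1$, take the frame on $\{0,\dots,n\}$ with edges from $i+1$ to $i$ for $i<n$, and with a loop at $0$ if $f=\circ$. Let $A_n$ be the set of $U$-valued functions on this frame whose value at $0$ lies in $S$. It is closed under the connectives of $\F$. The clone $C_n=\Pol(A_n)$ contains $\bar S$ and no other constant.

We show that $C_n\in\mathcal C(P_{S,f})$. By Theorem~\ref{thm:coatoms}, $C_n$ lies below some coatom. Let $P_{H,f''}$ be any such coatom, and choose $c\notin H$. Then $S\subseteq H$. If there were $a\in H\setminus S$, the formula
\[
\bar c\wedge\bigwedge_{k=0}^n\Box^kT_ap
\]
would vanish under all assignments into $A_n$, because world $k$ reaches $0$ in $k$ steps. It would therefore belong to $C_n$. But for $p=a$ it has value $c$ on both one-point frames. Hence $H=S$. If $f=\circ$, then $\Box0\wedge\bar c$ vanishes on our frame, so $f''=\circ$. If $f=\bullet$, then $\Diamond^{n+1}1\wedge\bar c$ vanishes on it, so $f''=\bullet$.

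Finally, let $\varphi(p_1,\dots,p_m)\in\bigcap_nC_n$ and $a_1,\dots,a_m\in U$. Take $n$ greater than the modal depth of $\varphi$. Give $p_i$ the value $a_i$ at the worlds $1,\dots,n$ and the value $0$ at the world $0$. This is an assignment into $A_n$. The value of $\varphi$ at the world $n$ equals its value at $(a_1,\dots,a_m)$ on $\circ$, so the latter lies in $U$. Hence $\bigcap\mathcal C(P_{S,f})\subseteq\bigcap_nC_n\subseteq P_{U,\circ}$.\qed
\end{proof}

The lattice $\NExt\K$ is distributive~\cite{cz}. The next result shows that, with more subalgebras, $\E(\mathcal L)$ does not even embed in a power of it.

\begin{prop}
\label{prop:modular}
If $\mathcal L$ has at least three subalgebras, then $\E(\mathcal L)$ is not modular.
\end{prop}
\begin{proof}
Choose subalgebras $S\subsetneq U\subsetneq L$ and $c\notin U$. Put
\[
C_0=[\,e_U\wedge\Box e_U\wedge\bar c\,],\qquad C_1=[\,e_U\wedge\bar c\,],\qquad C_2=[\,\bar U\,].
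\]
Then $C_0\subseteq C_1$. Substituting $\bar a$ for $p_a$ shows that $\bar c\in C_0\vee C_2$, so $C_1\subseteq C_0\vee C_2$. Modularity would give $C_1=C_0\vee(C_1\cap C_2)$.

Consider the frame with two worlds $w,v$ and the single edge $wRv$. Write a function $h$ on it as the pair $(h(w),h(v))$. The sets $U\times U$, $L\times S$ and $U\times S$ are closed under the connectives of $\F$. Under assignments into $L\times S$, the formula $e_U$ has value $0$ at $v$. Thus $C_1$ preserves $L\times S$. Since $C_2$ preserves $U\times U$, the clone $C_1\cap C_2$ preserves $U\times S$. So does $C_0$, whose generator vanishes under assignments into $U\times S$. However, the assignment $p_a=(a,0)$ gives $e_U\wedge\bar c$ the value $(c,0)$. Hence $C_1$ does not preserve $U\times S$.\qed
\end{proof}

\section{Definability of truth functions}
\label{sec:def}

Every function $L^n\to L$ is expressed by a $\Box$-free formula of $\F^+$. Fix such a formula $\varphi$. Its \emph{definability problem} asks, given a finite set $\Phi\subseteq\F^+$, whether $\varphi\in[\Phi]$. The members of $\Phi$ may contain $\Box$.

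We use the following consequence of Chagrov's undecidability method.
\begin{enumerate}[(C)]
\item It is undecidable, given a classical formula $\alpha$, whether $\Box0\in\K\oplus\alpha$.
\end{enumerate}
In detail, let $\Lambda$ be a consistent, finitely axiomatizable normal logic that is not a union-splitting of $\NExt\K$. Then the problem whether $\K\oplus\alpha=\Lambda$ is undecidable; see~\cite[Theorem 7]{wz} and~\cite[Theorem 4.2]{takahashi}. This applies to $\K\oplus\Box0$, the logic of $\bullet$, because all union-splittings are contained in $\K\oplus\Diamond1$~\cite[Section 10.5]{cz}. Now $\K\oplus\alpha=\K\oplus\Box0$ holds exactly when $\alpha$ is valid on $\bullet$ and $\Box0\in\K\oplus\alpha$. The first condition is decidable, so (C) follows.

\begin{thm}[Dichotomy]
\label{thm:dichotomy}
The definability problem of a $\Box$-free formula $\varphi\in\F^+$ is decidable if and only if $[\varphi]=[\bar H]$ for some subalgebra $H$.
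\end{thm}
\begin{proof}
Let $H$ be a subalgebra. We have $\bar H\not\subseteq[\Phi]$ if and only if $\Phi\subseteq P_{U,f}$ for some $f$ and some $U\not\supseteq H$. The implication from right to left is clear. For the other, Lemma~\ref{lem:local}(i) gives a member of $\Spec([\Phi])$ that does not include $H$, and Lemma~\ref{lem:makinson}(ii) applies to a minimal member below it. The condition on the right can be checked by finitely many truth tables. So the problem is decidable if $[\varphi]=[\bar H]$.

Now suppose that $[\varphi]$ is not of this form. For every clone $C$,
\begin{equation}
\varphi\in C\iff\text{every member of $\Spec(C)$ is closed under }\varphi.\label{eq:spec}
\end{equation}
The forward implication holds by substitution. The backward one follows from Lemma~\ref{lem:local}(i), since the values of the variables at $w$ lie in $C(M,w)$.

Let $S$ be the least subalgebra closed under $\varphi$. If every subalgebra including $S$ were closed under $\varphi$, then \eqref{eq:spec} and Lemma~\ref{lem:local}(i) would give $[\varphi]=[\bar S]$. So some subalgebra $U$ with $S\subsetneq U\subsetneq L$ is not closed under $\varphi$. For a classical formula $\alpha$, let $\Phi_\alpha$ consist of the following formulas:
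\begin{align*}
&\bar c&&(c\in S),\tag{E1}\\
&T_ap\wedge\bar c&&(a\notin S,\ c\in U),\tag{E2}\\
&T_ap\wedge\bar c&&(a\notin U,\ c\in L),\tag{E3}\\
&(\Box\alpha)^D\vee\bar c&&(c\in L),\tag{E4}\\
&\Box\Box0\wedge T_ap\wedge\bar c&&(a\notin S,\ c\in L).\tag{E5}
\end{align*}
Put $C=[\Phi_\alpha]$. By (E1)--(E3), $\Spec(C)\subseteq\{S,U,L\}$. So, by \eqref{eq:spec}, $\varphi\in C$ if and only if $U\notin\Spec(C)$. In view of (C), it suffices to prove
\[
U\notin\Spec(C)\iff\Box0\in\K\oplus\alpha .
\]

Suppose $\Box0\in\K\oplus\alpha$, and put $\Lambda=\{\beta:g_C(\beta^D)=L\}$. By Lemma~\ref{lem:g}, $\Lambda$ contains $\K$ and is closed under modus ponens and necessitation. It is closed under substitution, since $\beta^D[\,p:=(\sigma p)^D\,]_p\equiv(\sigma\beta)^D$. So $\Lambda$ is a normal logic, and hence so is $\{\beta:\Box\beta\in\Lambda\}$. By (E4) the latter contains $\alpha$, and therefore $\Box0$. Thus $\Box\Box0\vee\bar c\in C$ for all $c\in L$.

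Let $C(M,w)$ contain some $a\notin S$. If $\Box\Box0$ has value $0$ at $w$, the formulas just obtained show that $C(M,w)=L$. If it has value $1$, we reach the same conclusion by substituting for $p$ in (E5) a member of $C$ with value $a$ at $w$. Hence $U\notin\Spec(C)$.

Suppose instead that $\Box0\notin\K\oplus\alpha$. Let $W$ be the set of worlds of the canonical model of $\K\oplus\alpha$, and let $B$ be the family of truth sets of classical formulas in that model. Some $v\in W$ has a successor. Add a new world $r$ with no predecessor and with $v$ as its only successor. Let $A$ be the set of functions $h:W\cup\{r\}\to L$ such that
\[
h(r)\in U,\qquad h(W)\subseteq S,\qquad W\cap h^{-1}(a)\in B\ \text{ for all }a\in L.
\]
By \eqref{eq:prop} and \eqref{eq:box}, $A$ is closed under the connectives of $\F$.

We check that $\Phi_\alpha$ preserves $A$. This is clear for (E1). Fix an assignment into $A$. The formulas (E2) vanish on $W$ and take a value in $U$ at $r$. The formulas (E3) vanish everywhere. The formulas (E4) have value $1$ everywhere, because all successors lie in $W$ and all substitution instances of $\alpha$ hold throughout the canonical model. The formulas (E5) vanish on $W$ because $a\notin S$, and at $r$ because $v$ has a successor.

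Hence $C\subseteq\Pol(A)$. Let $M$ be a model on this frame whose variables are assigned members of $A$ and take at $r$ all the values in $U$. Then $C(M,r)=U$, so $U\in\Spec(C)$.\qed
\end{proof}

For example, take the chain $0<a<b<1$. It is decidable whether given modal connectives define the constant $\bar b$. It is undecidable whether they define $T_ap\wedge\bar b$, since this function preserves $\{0,1\}$ but not $\{0,a,1\}$.

\begin{rem}
The numbered results remain valid, with the same proofs, if $\mathcal L$ carries finitely many further operations. These are counted as propositional connectives, and subalgebras are required to be closed under them. The \L ukasiewicz chain $\{0,\frac1n,\dots,1\}$ is an instance: it is semi-primal, so the tests and the Heyting implication are definable in it. Its subalgebras correspond to the divisors of $n$~\cite[Example 1.15]{kpt}. By Theorems~\ref{thm:next} and~\ref{thm:coatoms}, its lattice of Lindstr\"om extensions is isomorphic to $\NExt\K$ exactly when $n$ is prime.
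\end{rem}

\section{Conclusion and future work}
\label{sec:end}

Compactness, the Tarski Union Property and strong bisimulation invariance fix the classes of models that an extension of $\FML$ can define. They leave open where the extension can produce each truth value. For substitution-closed extensions over crisp frames, we have shown that the possible choices are exactly the normal modal logics sorted by $\Sub(\mathcal L)$. Over the three-element chain these are the ordinary normal modal logics.

Three questions seem natural. First, Theorem~\ref{thm:dichotomy} treats only $\Box$-free target formulas, and one would like a similar dichotomy for all of $\F^+$. Second, Blok's dichotomy on degrees of Kripke incompleteness~\cite[Section 10.5]{cz} transfers through Theorem~\ref{thm:next} when there are two subalgebras. We do not know whether it holds in every $\NExt_Q\K$, for frames whose worlds are labelled by elements of $Q$. Third, with $\mathcal L$-valued accessibility the relation itself can supply truth values, and \eqref{eq:box} fails. The corresponding lattice of extensions remains to be described.

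\end{document}
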